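# SOLVABILITY JUST BEYOND THE POTRA–PTÁK CONDITION IN COMPLEX $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

Potra and Pták [9] gave a condition on the initial data under which the double step secant method converges to a root of $f(x)=0$. They also showed that it cannot be weakened: whenever it fails, some equation with the same data has no solution. Their examples are real quadratic polynomials, and over the complex field these have roots just outside the ball which the theorem uses. In the present paper we determine, asymptotically, how much the condition can be relaxed in complex $L^p$ spaces, $1<p<\infty$, without loss of solvability, when that ball is slightly enlarged.

Let $f$ map the closed ball $U=U(x_0,m)$ of a Banach space $E$ into a Banach space $F$. Suppose that $f$ has a divided difference, that is, bounded linear operators with $[x,y;f](x-y)=f(x)-f(y)$, such that

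$$|[x,y;f]-[x',y';f]|\le H(|x-x'|+|y-y'|).\tag{1}$$

Then $f'(x)=[x,x;f]$ exists and has Lipschitz constant $2H$ [9, Section 2]. Let $y_0\in U$, and assume:

1°. $[y_0,x_0;f]$ is invertible and $|[y_0,x_0;f]^{-1}|\le 1/d_0$,

2°. $|y_0-x_0|\le q_0$,

3°. $|[y_0,x_0;f]^{-1}f(x_0)|\le r_0$.

The condition of [9] is

4°. $(r_0^{1/2}+(q_0+r_0)^{1/2})^2\le d_0/H$.

It implies $Hq_0<d_0$, which we assume throughout; $q_0=0$ is allowed. Put

$$\tau=\frac{d_0-Hq_0}{2H},\qquad k=\frac{q_0}{\tau},\qquad h=\frac{d_0r_0}{H\tau^2}.\tag{2}$$

Then 4° says that $h\le1$, and for $h=1$ the radius required in [9] is $m=\tau$. Since $y_0$ must lie in $U$, the relevant range for radii near $\tau$ is $0\le k\le1$. For $k=0$, condition 4° is that of Kantorovich [7].

Our main result concerns the integral divided difference

$$[x,y;f]=\int_0^1f'(y+s(x-y))\,ds,\tag{3}$$

which is the only one in dimension one. Let $E\ne\{0\}$ be a closed subspace of a complex $L^p$ space, $1<p<\infty$; any complex Hilbert space is an example. Fix $k\in[0,1]$ and let $m=(1+\varepsilon)\tau$. We prove that the supremum of the values of $h$ for which (1) and 1°–3° force a root in $U$ equals

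$$1+(c(k)+o(1))\,\frac{\varepsilon}{\log(1/\varepsilon)}\qquad(\varepsilon\to0),\tag{4}$$

where

$$c(k)=(1+k)\Big(\frac{2\log(1+k)}{k}-\frac12\Big),\qquad c(0)=\frac32.\tag{5}$$

The constant depends neither on $p$ nor on the dimension. The polynomials of [9] have their complex roots at distance $\tau h^{1/2}$ from $x_0$, which would suggest a gain of order $\varepsilon$. The logarithm comes from functions whose second derivative drops abruptly near one boundary point. For $p=1$ and $p=\infty$ there is in general no gain, however large $m$ may be.

For arbitrary divided differences we obtain the lower bound in (4) with the constant $3/2$, for every $k\ge 0$. This is the best constant valid for all $k$. Since $c(k)$ increases only to $c(1)=1.77\ldots$, the order of the gain is also exact for each $k\le1$. We do not determine the constant for arbitrary divided differences when $k>0$ and $\dim E>1$, nor do we estimate how small $\varepsilon$ must be.

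These results concern solvability. The iteration of [9] itself gains nothing from complex scalars, because in the examples of [9] its iterates stay real.

Later weakenings of conditions of this type, such as [1], use additional Lipschitz constants, whereas our data are exactly those of [9]. Balls covered by holomorphic mappings of Banach spaces were estimated by Harris [6]. The closest work in method is that of Dedieu and Shub [4] and of Giusti, Lecerf, Salvy and Yakoubsohn [5], who locate clusters of zeros near a singularity of corank one; see also [8]. There the nature of the singularity is a hypothesis, while here it has to be deduced from the geometry of the space. We know of no published form of (4), even for $E=\mathbb C$.

**Some notations.** All spaces and operators are complex, so $f$ is holomorphic in the interior of $U$. Norms are denoted by $|\cdot|$, and $\|\cdot\|$ is reserved for an auxiliary norm defined in Section 2. We write

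$$\mu=1+\varepsilon,\qquad l=\log(1/\varepsilon),\qquad P(a)=\frac{1+a}{1-a}.$$

## 1. Divided differences and a normal form.

**Definition.** A mapping $f:U(0,\mu)\to E$ is in *normal form* if

$$f(x)=(2+k)x-v-R(x),\tag{6}$$

where $R(0)=0$, $R'$ has Lipschitz constant $2$, and $\int_0^1R'(sy)\,ds=0$ for some $y$ in the domain with $|y|\le k$.

Suppose that (1) and 1°–3° hold for the divided difference (3), and that $m=\mu\tau$. Since $d_0=(2+k)H\tau$, the mapping

$$x\mapsto\frac{2+k}{\tau}\,[y_0,x_0;f]^{-1}f(x_0+\tau x)$$

is in normal form, with $y=(y_0-x_0)/\tau$ and $|v|\le h$. Conversely, if $f$ is in normal form and $|v|\le h$, then $H\tau^2f(x/\tau)$ satisfies (1) and 1°–3° for the divided difference (3), with $x_0=0$ and $y_0=\tau y$.

Let $f$ be in normal form with $k\le 1$. For $|x|<\mu$ the mapping $B_x=\frac12R''(x)$ is symmetric, bilinear and of norm at most one. From $R(x)=\int_0^1(R'(sx)-R'(sy))x\,ds$ we get

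$$R(x)=\int_0^1\!\!\int_0^1 2s\,B_{s(\lambda x+(1-\lambda)y)}(x-y,x)\,d\lambda\,ds.\tag{7}$$

Similarly,

$$R'(x)=B^*(-y,\cdot)+2B^x(x,\cdot),\qquad B^*=\int_0^12(1-s)B_{sy}\,ds,\qquad B^x=\int_0^1B_{sx}\,ds.\tag{8}$$

We use Harnack's inequality in the following form. Let $u\ge0$ be the real part of a function holomorphic for $|x|<\mu$, and let $|\xi|=1$. Then

$$u(a\xi)/P(a/\mu)\ \text{ is nonincreasing for }-\mu<a<\mu.\tag{9}$$

Indeed, a positive harmonic function on the disc $|z|<\mu$ satisfies $|\nabla\log u|\le2\mu/(\mu^2-|z|^2)$. In particular,
$$u(0)/P(|x|/\mu)\le u(x)\le u(0)P(|x|/\mu).$$

The constant (5) enters through the identity

$$\int_0^1\!\!\int_0^1 2s\,P\big(s(\lambda-(1-\lambda)k)\big)\,d\lambda\,ds=\frac{4\log(1+k)}{k}-1=\frac{2c(k)}{1+k}.\tag{10}$$

To check it, note that $P$ is the second derivative of $2(1-a)\log(1-a)-a^2/2$. The left side is twice the second divided difference of this function at $-k,0,1$.

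## 2. A norm adapted to a unit vector.

In this section $E$ is a closed subspace of $L^p$, $1<p<\infty$, and $C$ denotes constants depending only on $p$. Fix $e\in E$ with $|e|=1$, and let $\varphi(w)=\int|e(\omega)|^{p-2}\,\overline{e(\omega)}\,w(\omega)\,d\omega$ be its norming functional. Put

$$E_0=\ker\varphi,\qquad \Pi x=x-\varphi(x)e,\qquad N(w)=\operatorname*{mean}_{|\zeta|=1}|e+\zeta w|^p-1.$$

The function $N$ is convex, and $N(\zeta w)=N(w)$ for $|\zeta|=1$. It is a variant of the quasi-norms used for the $p$-Laplacian by Barrett and Liu [2], and inequalities like the following are familiar in that setting.

**2.1. Lemma.** *There are exponents $1<\gamma\le\Gamma$, depending only on $p$, such that for all $w\in E$*

$$s^\gamma N(w)\le N(sw)\le s^\Gamma N(w)\qquad(s\ge1),\tag{11}$$

$$C^{-1}N(w)\le|e+w|^p-1-p\operatorname{Re}\varphi(w)\le CN(w),\tag{12}$$

$$N(w)\le C\big(1+|e+w|^p-2|e+w/2|^p\big).\tag{13}$$

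**Proof.** First let $E=\mathbb C$ and $e=1$. The three expressions compared in (12) and (13) are continuous, and by strict convexity they are positive for $w\ne0$. Each is of exact order $|w|^2$ at zero and $|w|^p$ at infinity. Hence they are comparable.

On $s\ge0$ the function $N(s)$ is continuously differentiable and strictly convex, with $N(0)=0$. Thus $sN'(s)/N(s)>1$ for $s>0$. This quotient tends to $2$ at zero and to $p$ at infinity, so it lies between constants $\gamma>1$ and $\Gamma$. This gives (11).

By homogeneity and continuity, the scalar inequalities extend to an arbitrary complex number in place of $1$. Apply them to the values of $e$ and $w$, and integrate. ∎

Two consequences of (12) will be used repeatedly:

$$|e+w|\le1+C\big(N(w)+\max(0,\operatorname{Re}\varphi(w))\big),\tag{14}$$

$$N(x-e)\le C(1-\operatorname{Re}\varphi(x))\qquad\text{if }|x|\le1.\tag{15}$$

We also have $|w|^p-1\le N(w)\le(1+|w|)^p-1$. With (11) this gives $N(w)\ge(|w|/2)^\Gamma$ for $|w|\le2$.

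For a small number $\Lambda>0$ define

$$\|w\|=\inf\{s>0:\ N(w/s)\le\Lambda\}.$$

This norm is equivalent to $|\cdot|$, with constants depending only on $p$ and $\Lambda$. By (11),

$$N(w)\le A\Lambda\quad\text{implies}\quad\|w\|\le\max(A^{1/\gamma},A^{1/\Gamma}).\tag{16}$$

Since $|1+\zeta\varphi(x)|\le|e+\zeta x|$, we have $N(\varphi(x)e)\le N(x)$. Moreover $N(e)$ is a positive number depending only on $p$. Hence, for small $\Lambda$,

$$\|\varphi(x)e\|\le\|x\|,\qquad\|\Pi x\|\le2\|x\|,\qquad1\le\|e\|\le C\Lambda^{-1/\gamma}.\tag{17}$$

**2.2. Lemma.** *Let $1\le A\le1/\Lambda$. Let $Y$ be an $E$-valued polynomial in one or two complex variables, with $|Y|\le1+A\Lambda$ on the unit torus and $\operatorname{Re}\varphi(Y(0))\ge1-A\Lambda$. Then every coefficient $Y_\nu$ other than the constant one satisfies*

$$|\varphi(Y_\nu)|\le4A\Lambda,\qquad\|Y_\nu\|\le CA^{1/\gamma}.$$

**Proof.** On the torus, $1+A\Lambda-\operatorname{Re}\varphi(Y)$ is nonnegative and has mean at most $2A\Lambda$. Its Fourier coefficient of index $\nu$ is $-\varphi(Y_\nu)/2$. This proves the first estimate.

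By (12), the mean of $N(Y-e)$ is at most $CA\Lambda$. Since $Y_\nu$ is the mean of $\zeta^{-\nu}(Y-e)$, Jensen's inequality gives $N(Y_\nu)\le CA\Lambda$. Now apply (16). ∎

Let $\mathcal B(\delta)$ be the convex set of symmetric bilinear mappings $B:E\times E\to E$ with $|B|\le1$ and $\operatorname{Re}\varphi B(e,e)\ge1-\delta$. The last assertion of the next lemma is proved by taking high powers of $e+\zeta w$. This idea comes from the theorem of Bohnenblust and Karlin [3] that the unit of a complex Banach algebra is a vertex of its unit ball.

**2.3. Lemma.** *There are $\beta>0$ and a natural number $n$, depending only on $p$, such that the following holds when $\Lambda\le\beta$ and $\delta\le\beta\Lambda$. If $B\in\mathcal B(\delta)$, $x,x'\in E$ and $w\in E_0$, then*

$$\|B(e,x)\|\le C\|x\|,\qquad\|B(x,x')\|\le C\|x\|\,\|x'\|,\tag{18}$$

$$|\varphi B(x,w)|\le C\Lambda\,(|\varphi(x)|+\|\Pi x\|)\,\|w\|.\tag{19}$$

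*If $B_1,\dots,B_n\in\mathcal B(\delta)$ and $T_j=B_j(e,\cdot)$, then*

$$\|T_n\cdots T_1w\|\le\tfrac14\|w\|\qquad(w\in E_0).\tag{20}$$

**Proof.** Let $w,w'\in E_0$ with $\|w\|,\|w'\|\le1$. By (14), Lemma 2.2 applies to $B(e+\zeta w,e+\zeta'w')$ with a constant $A$. Thus $B(e,w)$ and $B(w,w')$ have $\|\cdot\|$-norm at most $C$, and their images under $\varphi$ have modulus at most $C\Lambda$. Writing $x=\varphi(x)e+\Pi x$, we get (19). Inequalities (18) follow from (15)–(17) and the identities

$$B(e,x)=\varphi(x)e+\varphi(x)(B(e,e)-e)+B(e,\Pi x),$$

$$B(x,x')=\varphi(x)B(e,x')+\varphi(x')B(e,\Pi x)+B(\Pi x,\Pi x').$$

To prove (20), let $\|w\|\le1$ and define

$$Y_0=e+\zeta w,\qquad Y_j=B_j(Y_{j-1},Y_{j-1}),\qquad e_j=Y_j(0),\qquad\delta_j=1-\operatorname{Re}\varphi(e_j).$$

We have $|e_j|\le1$, so (14) and (15) give $|2e-e_j|\le1+C\delta_j$. For any functional $\psi$ of norm at most one it follows that

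$$1-\operatorname{Re}\psi(e_j)\le2(1-\operatorname{Re}\psi(e))+C\delta_j.$$

Apply this first to $\varphi B_{j+1}(e,\cdot)$ and then to $\varphi B_{j+1}(\cdot,e_j)$. We obtain $\delta_{j+1}\le C(\delta+\delta_j)$, with $\delta_0=0$. Hence, for fixed $n$ and $\beta\to0$, we have $\delta_j=o(\Lambda)$ and $\|e_j-e\|=o(1)$ for $j\le n$.

On the unit circle $|Y_n|\le(1+C\Lambda)^{2^n}$. For small $\beta$, Lemma 2.2 therefore applies to the polynomial $Y_n$ with $A=2^{n+1}C$. Its coefficient of $\zeta$ is

$$2^nB_n(e_{n-1},\cdot)\cdots B_1(e_0,\cdot)\,w.$$

By (18) we conclude that $\|T_n\cdots T_1w\|\le C2^{n/\gamma-n}+o(1)$, with $C$ independent of $n$. Since $\gamma>1$, it suffices to choose first $n$ and then $\beta$. ∎

## 3. Existence of a root.

We shall follow a root of (6) while $v$ grows from zero. The root may approach the boundary of the ball, but the next lemma shows that another root is then available further inside.

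Fix $p\in(1,\infty)$, $k\in[0,1]$ and $0<c<c(k)$. Choose

$$c/c(k)<\theta_0<\theta_1<\theta_2<\theta_3<1,$$

and put $\eta=c\varepsilon/l$ and $\rho=1+\theta_3\varepsilon$.

**3.1. Lemma.** *For every sufficiently small $\varepsilon>0$ there is $\Delta>0$ with the following property. Let $E$ be a closed subspace of $L^p$, and let $f$ be in normal form with $|v|\le1+\eta$. If $f$ has a root in $U(0,\rho)$, then $f(x)=b$ has a solution in $U(0,\rho)$ whenever $|b|\le\Delta$.*

**Proof.** The symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform in $E$, $f$ and the root. Note that $\varepsilon^2=o(\eta)$ and $\eta=o(\varepsilon)$.

Let the root have norm $t$. Suppose first that $t\le1-\varepsilon$. By (8), $|R'|\le2+k-\varepsilon$ on the ball of radius $\varepsilon/2$ about the root. For $|b|\le\varepsilon^2/2$, the mapping $x\mapsto(v+b+R(x))/(2+k)$ is then a contraction of this ball into itself, and we are done.

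We may therefore assume that the root is $te$, with $|e|=1$ and $1-\varepsilon<t\le\rho$. We use the notation of Section 2 for this $e$.

*Step 1. The second derivative is nearly extremal.* Put $e'=-y/k$ if $k>0$, and $e'=e$ if $k=0$. The functions

$$u(x)=1-\operatorname{Re}\varphi B_x(e,e),\qquad u_1(x)=1-\operatorname{Re}\varphi B_x(e',e),\qquad\bar u=\frac{tu+ku_1}{t+k}$$

are nonnegative, and (9) applies to them. Insert $R(te)=(2+k)te-v$ in (7) and apply $\operatorname{Re}\varphi$. With $X(s,\lambda)=s(\lambda te-(1-\lambda)ke')$ we obtain

$$\int_0^1\!\!\int_0^12s\,\bar u(X(s,\lambda))\,d\lambda\,ds=\frac{t^2-2t+\operatorname{Re}\varphi(v)}{t(t+k)}\le\frac{\eta}{1+k}+o(\eta).\tag{21}$$

Harnack's inequality, applied to the part $s\le1/2$ of the integral, gives $\bar u(0)=O(\eta)$. As $k$ is fixed, both $u(0)$ and $u_1(0)$ are $O(\eta)$. Hence

$$u(x)+u_1(x)=O\big(\eta/(\mu-|x|)\big).\tag{22}$$

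In particular $|e+e'|\ge\operatorname{Re}\varphi B_0(e+e',e)\ge2-O(\eta)$. By (13),

$$N(e'-e)=O(\eta),\qquad|e'-e|=o(1).\tag{23}$$

Let $M\ge1$ be fixed. Since $\operatorname{Re}\varphi(e'-e)\le0$, relations (11), (14) and (23) give $|(M+1)e'-Me|\le1+O(\eta)$. Applying $\operatorname{Re}\varphi B_x(\cdot,e)$ to this vector, we find $Mu\le(M+1)u_1+O(\eta)$. Thus, throughout the open ball,

$$u\le(1+1/M)\,\bar u+O(\eta).\tag{24}$$

*Step 2. The complex line through the root.* For $|z|\le\rho$ put $\Phi(z)=\varphi f(ze)$. Then $\Phi(t)=0$, and by (8)

$$\Phi'(z)=2-2z+D(z),$$

$$D(z)=k\big(1-\varphi B^*(e',e)\big)+2z\int_0^1\big(1-\varphi B_{sze}(e,e)\big)\,ds.$$

A complex number with $|\zeta|\le1$ satisfies $|1-\zeta|^2\le2(1-\operatorname{Re}\zeta)$. By (22) there is therefore a constant $K>0$ such that $|D(z)|\le K\eta^{1/2}$ for $|z|\le\rho$.

Let $Z$ be the convex set $\{|z|\le\rho,\ |z-1|\le4K\eta^{1/2}\}$, which contains $t$. We claim that

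$$-O(\eta)\le\operatorname{Re}D(z)\le2\theta_0\varepsilon\qquad(z\in Z).\tag{25}$$

The first term of $D$ has real part $O(\eta)$. Both $z-1$ and the integral in the second term are $O(\eta^{1/2})$. Hence

$$\operatorname{Re}D(z)=2\int_0^1u(sze)\,ds+O(\eta),$$

which gives the lower estimate.

For the upper estimate fix $s_0\in(0,1)$. Let $J$ be the part of the integral (10) taken over $s\le s_0$. Put

$$\xi=ze/|z|,\qquad\alpha=\bar u(s_0\xi)/P(s_0/\mu)=O(\eta).$$

For $s\le s_0$, the number $a=s(\lambda-(1-\lambda)k)$ lies in $[-s_0,s_0]$, and $|X(s,\lambda)-a\xi|=o(1)$ by (23). By (22) and the interior gradient estimate for harmonic functions, $\bar u$ has Lipschitz constant $O(\eta)$ on $U(0,(1+s_0)/2)$. So (9) gives

$$\bar u(X(s,\lambda))=\bar u(a\xi)+o(\eta)\ge\alpha P(a)-o(\eta).$$

From (21) we deduce that

$$\alpha\le\frac{\eta}{(1+k)J}+o(\eta).$$

For $a\ge s_0$, on the other hand, (9) gives $\bar u(a\xi)\le2\mu\alpha/(\mu-a)$. Since $\mu-|z|\ge(1-\theta_3)\varepsilon$, it follows that

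$$\int_0^1\bar u(sze)\,ds\le2\alpha l+O(\eta)\le\frac{2c\,\varepsilon}{(1+k)J}+o(\varepsilon).$$

By (10), the coefficient of $\varepsilon$ tends to $c/c(k)<\theta_0$ as $s_0\to1$. Fix $s_0$ close enough to $1$ and $M$ large enough. Then (24) yields (25) for small $\varepsilon$.

*Step 3. Elimination of the transversal variable.* Take the norm $\|\cdot\|$ with

$$\Lambda=\varepsilon\,l^{1/(2\Gamma)}.$$

By (22), the mappings $B^*$ and $B^x$, $|x|\le\rho$, belong to $\mathcal B(\delta)$ with $\delta=O(\eta l)=O(\varepsilon)=o(\Lambda)$. Thus Lemma 2.3 applies to them.

We have $\eta/\Lambda=O(1/l)$. Relations (15), (16), (22) and (23) show that $\|e'-e\|$ and $\|B^*(e',e)-e\|$ are $O(l^{-1/\Gamma})$, and that

$$\|B_{sze}(e,e)-e\|=O\big(l^{-1/\Gamma}(1-s)^{-1/\gamma}\big).$$

The last bound is integrable in $s$ because $\gamma>1$. Hence, by (8),

$$\|\Pi R'(ze)e\|=O(l^{-1/\Gamma})\qquad(z\in Z).\tag{26}$$

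Consider the open rectangle $W\subset Z$ and the ball $V$ given by

$$W=\{1-4\varepsilon<\operatorname{Re}z<1+\theta_2\varepsilon,\ |\operatorname{Im}z|<3K\eta^{1/2}\},\qquad V=\{w\in E_0:\|w\|\le\varepsilon^{1/2}\}.$$

Let $x=ze+w$ with $z\in W$ and $w\in V$. By convexity $N(w/z)\le\Lambda\|w/z\|=o(\varepsilon)$. So (14) gives

$$|x|\le|z|+o(\varepsilon)\le1+\theta_2\varepsilon+o(\varepsilon)<\rho.$$

By (8) and (19),

$$|\varphi R'(x)w'|=O(\Lambda)\|w'\|\qquad(w'\in E_0).\tag{27}$$

Let $S(x)$ be the restriction of $\Pi R'(x)/(2+k)$ to $E_0$, and put $B=(kB^*+2B^x)/(2+k)\in\mathcal B(\delta)$. Then

$$\begin{aligned}(2+k)\big(S(x)w'-B(e,w')\big)={}&kB^*(e'-e,w')+2(z-1)B^x(e,w')\\&+2B^x(w,w')-\varphi(R'(x)w')\,e.\end{aligned}$$

By (17), (18) and (27), the right side has $\|\cdot\|$-norm $o(1)\|w'\|$. It now follows from (18) and (20) that the operators $S(x)$ are uniformly bounded for $\|\cdot\|$, and that any product of $n$ of them has norm at most $1/2$. The same holds for averages of these operators. Consequently, products of $j$ such averages have norms at most $\kappa_j$, where $\sum_{j\ge0}\kappa_j=C_1$ is a constant.

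Since $te$ is a root, the equation $\Pi f(ze+w)=\Pi b$ is equivalent to

$$w=G(w),\qquad G(w)=\Pi\big(b+R(ze+w)-R(te)\big)/(2+k).$$

Let $\|b\|\le\varepsilon$. By (26),

$$\|G(0)\|\le O(l^{-1/\Gamma})|z-t|+\|b\|=o(\varepsilon^{1/2}).$$

Iterate $G$ starting from $0$. As long as the iterates remain in $V$, each increment is obtained from the preceding one by applying an average of operators $S(x)$. The lengths of the increments thus sum to at most $C_1\|G(0)\|<\varepsilon^{1/2}$. So the iterates stay in $V$ and converge, uniformly for $z\in W$, to a fixed point $w_b(z)$ which is holomorphic in $z$.

The difference $w_b-w_0$ equals $\Pi b/(2+k)$ plus an average of operators $S(x)$ applied to $w_b-w_0$. Therefore

$$\|w_0(z)\|=O(l^{-1/\Gamma})|z-t|,\qquad\|w_b(z)-w_0(z)\|\le C_1\|b\|.\tag{28}$$

*Step 4. The scalar equation.* It remains to find a zero in $W$ of the holomorphic function

$$F_b(z)=\varphi\big(f(ze+w_b(z))-b\big).$$

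By (27) and (28),

$$|F_0(z)-\Phi(z)|=O(\Lambda l^{-1/\Gamma})|z-t|=o(\varepsilon)|z-t|.$$

Let $\bar D(z)$ be the mean of $D$ over the segment from $t$ to $z$. For $z\neq t$ we then have

$$F_0(z)=(z-t)Q(z),\qquad z+Q(z)=2-t+\bar D(z)+o(\varepsilon).\tag{29}$$

We show that $F_0$ has a zero in the compact rectangle

$$W_1=\{1-3\varepsilon\le\operatorname{Re}z\le1+\theta_1\varepsilon,\ |\operatorname{Im}z|\le2K\eta^{1/2}\}\subset W.$$

If $t\le1+\theta_1\varepsilon$, then $t$ is such a zero. Otherwise $Q$ is continuous on $W_1$, and (25) and (29) give

$$1-\varepsilon-o(\varepsilon)\le\operatorname{Re}(z+Q(z))\le1+(2\theta_0-\theta_1)\varepsilon+o(\varepsilon),$$

$$|\operatorname{Im}(z+Q(z))|\le K\eta^{1/2}+o(\varepsilon).$$

As $\theta_0<\theta_1$, the mapping $z\mapsto z+Q(z)$ takes $W_1$ into itself. Brouwer's theorem provides a zero of $Q$.

Relations (25) and (29) also show that $|F_0|\le1$ on $W$ and $|F_0(1-3\varepsilon)|\ge\varepsilon^2$.

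Now fix $\varepsilon$. The holomorphic functions on $W$ which satisfy these two inequalities and vanish somewhere in $W_1$ form a compact family by Montel's theorem, and none of them is identically zero. By Hurwitz's theorem there is $\Delta'>0$ such that every holomorphic function within uniform distance $\Delta'$ of a member of this family has a zero in $W$.

Finally, (27), (28) and the equivalence of the two norms give $|F_b-F_0|\le C(\varepsilon)|b|$, with $C(\varepsilon)$ independent of $E$, $f$ and $e$. Choose $\Delta\le\varepsilon^2/2$ so small that $|b|\le\Delta$ implies $\|b\|\le\varepsilon$ and $C(\varepsilon)|b|\le\Delta'$. This $\Delta$ has the required property. ∎

**3.2. Theorem.** *Let $1<p<\infty$, $0\le k\le1$ and $0<c<c(k)$. There is $\varepsilon_0=\varepsilon_0(p,k,c)>0$ with the following property.*

*Let $E$ be a closed subspace of a complex $L^p$ space and $F$ a complex Banach space. Let $f:U(x_0,m)\to F$ satisfy (1) and 1°–3° for the divided difference (3), with $Hq_0<d_0$ and $q_0=k\tau$. If $0<\varepsilon<\varepsilon_0$ and*

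$$h\le1+\frac{c\,\varepsilon}{\log(1/\varepsilon)},\qquad m\ge(1+\varepsilon)\tau,\tag{30}$$

*then $f$ has a root $x^*$ with $|x^*-x_0|<(1+\varepsilon)\tau$.*

**Proof.** Pass to the normal form and put $f_s(x)=(2+k)x-sv-R(x)$ for $0\le s\le1$. Each $f_s$ is in normal form, and $f_0(0)=0$. By Lemma 3.1, if $f_s$ has a root in $U(0,\rho)$, then so does $f_{s'}$ whenever $|s'-s|\,|v|\le\Delta$. Finitely many such steps lead to $s=1$. ∎

**3.3. Corollary.** *Let $1<p<\infty$, $0<c<3/2$ and $0<\varepsilon<\varepsilon_0(p,0,c)$. Then, for the same spaces and under (30), the conclusion of Theorem 3.2 holds for every divided difference satisfying (1) and 1°–3°, and for every $q_0<d_0/H$.*

**Proof.** By (1), $|f'(x_0)-[y_0,x_0;f]|\le Hq_0$. Put $d_0'=d_0-Hq_0$ and $r_0'=d_0r_0/d_0'$. The Neumann series shows that $f'(x_0)$ is invertible, with

$$|f'(x_0)^{-1}|\le1/d_0',\qquad|f'(x_0)^{-1}f(x_0)|\le r_0'.$$

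The divided difference (3) also satisfies (1), because $f'$ has Lipschitz constant $2H$. The data $(d_0',H,0,r_0')$ have the same $\tau$ and $h$ as the original data. Apply Theorem 3.2 with $y_0=x_0$ and $k=0$. ∎

## 4. Sharpness and optimality.

The following example shows that $c(k)$ cannot be increased, for any $k\in[0,1]$ and in any space. Together with Theorem 3.2 it proves (4).

**4.1. Proposition.** *Let $0\le k\le1$ and $c>c(k)$, and let $\varepsilon>0$ be sufficiently small. Let $E\neq\{0\}$ be a complex Banach space, and let $d_0,H,q_0,r_0$ be data with this value of $k$ and with $h\ge1+c\varepsilon/\log(1/\varepsilon)$. Then there are points $x_0,y_0$ and a mapping $f:U(x_0,(1+\varepsilon)\tau)\to E$ such that:*

*(a) the divided difference (3) satisfies (1) and 1°–3°;*

*(b) $f$ has no root.*

**Proof.** First let $E=\mathbb C$. For $\alpha>0$ put

$$g(z)=\frac1{1+\alpha P(z/\mu)}=\frac{\mu-z}{\mu-z+\alpha(\mu+z)},\qquad f(z)=-2\int_\mu^z(z-s)g(s)\,ds.$$

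The function $g$ is holomorphic near the closed disc $|z|\le\mu$. In the open disc $\operatorname{Re}P(z/\mu)>0$, so that $|g|<1$ and $\operatorname{Re}g>0$. Hence $|f''|\le2$, and

$$f(z)=-2(z-\mu)^2\int_0^1(1-\lambda)\,g(\mu+\lambda(z-\mu))\,d\lambda\ne0\qquad(|z|<\mu).$$

Since $f'(z)=2\int_z^\mu g$, the number $\int_0^1f'(-ks)\,ds$ tends to $2\mu+k$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$. Choose $\alpha$ so that it equals $2+k$. Then $f$ is in normal form, with $y=-k$, $R''=2g$ and $v=2\int_0^\mu sg(s)\,ds>0$.

The equation defining $\alpha$ reads

$$\varepsilon=\int_0^\mu(1-g(a))\,da+\int_0^1\!\!\int_{-ks}^0(1-g(a))\,da\,ds.$$

The second term lies between $0$ and $\alpha$. In particular the first is at most $\varepsilon$, so $\alpha\to0$ as $\varepsilon\to0$. The first term equals

$$\mu\int_0^1\frac{\alpha(1+a)}{1-a+\alpha(1+a)}\,da=2\mu\alpha\log(1/\alpha)+O(\alpha).$$

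It follows that $\alpha=(1+o(1))\,\varepsilon/(2l)$.

Since $f(\mu)=0$, we have $v=(2+k)\mu-R(\mu)$. Compute $R(\mu)$ from (7), and use $1-g(a)\le\alpha P(a/\mu)$ on the real diameter. By (10), with $k/\mu$ in place of $k$,

$$v\le1-\varepsilon^2+2\mu^2c(k/\mu)\,\alpha=1+(c(k)+o(1))\,\varepsilon/l.$$

To remove the root on the boundary, carry out the construction with $\varepsilon+\varepsilon^2$ in place of $\varepsilon$, and restrict $f$ to $|z|\le1+\varepsilon$. The asymptotic estimate of $v$ is unchanged, so $v\le h$ for small $\varepsilon$.

For general $E$, take a unit vector $e$ and a functional $\varphi$ with $|\varphi|=\varphi(e)=1$. The mapping

$$x\mapsto f(\varphi(x))e+(2+k)(x-\varphi(x)e)$$

is in normal form, with $y=-ke$ and with $ve$ in place of $v$, and it has no root in $U(0,1+\varepsilon)$. Rescale it as in Section 1. ∎

Finally, Theorem 3.2 fails at both ends of the range of $p$.

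**4.2. Proposition.** *Let $d_0,H,q_0,r_0$ be data with $Hq_0<d_0$ which violate 4°. Let $E$ be $\mathbb C^2$ with the $\ell^1$ norm, or $\mathbb C^n$ with the $\ell^\infty$ norm and $n$ sufficiently large. Then there is a polynomial mapping $f:E\to E$ of degree two which satisfies (1) and 1°–3°, for the divided difference (3) and suitable $x_0,y_0$, and which has no root in $E$.*

**Proof.** Here $h>1$. If $B$ is symmetric and bilinear, $|B|\le1$ and $|y|\le k$, then

$$f(x)=(2+k)x-v-B(x-y,x)$$

is in normal form on all of $E$. It suffices to choose $B$, $y$ and $v$, with $|v|\le h$, so that $f$ has no root.

In the first case take $B(x,x')=(x_1x_1',\ x_1x_2'+x_2x_1')$, $y=(-k,0)$ and $v=(1,h-1)$. Then

$$f(x)=\big(-(x_1-1)^2,\ 2(1-x_1)x_2-(h-1)\big),$$

which never vanishes.

In the second case define $t_0=0$ and $(2+k)t_{j+1}=h+t_j(t_j+k)$. Then $t_{j+1}-t_j\ge(h-1)/(2+k)$, so for large $n$ the number $\kappa=(2+k)/(t_{n-1}+k/2)$ is at most one. Take $v=h(1,\dots,1)$, $y=-k(1,\dots,1,0)$ and

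$$B(x,x')=\Big(0,\ x_1x_1',\ \dots,\ x_{n-2}x_{n-2}',\ \frac\kappa2(x_{n-1}x_n'+x_nx_{n-1}')\Big).$$

The first $n-1$ equations of $f(x)=0$ force $x_j=t_j$ for $j<n$. The last one then reads $h=0$, which is false. ∎
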